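# RANK FRONTIERS FOR SHARED LINEAR ENCODERS: A COMPUTABILITY THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two independent Gaussian modalities pass through one rank-limited linear encoder and jointly predict an additive target. For paired task filters with equal overlap $s$, the least information loss is known in closed form, and the optimizer switches from pairing to spreading at $s^\star=1+\sigma^2-\sqrt{\sigma^2(\sigma^2+2)}$. We prove that the same number separates a computable frontier from an uncomputable one.

Set the encoder rank to the target dimension $r$ and perturb the filters. For $s>s^\star$, in a neighborhood whose radius does not depend on $r$, the optimizer is unique and is found in polynomial time. Encoding independent time steps jointly gains nothing there. For $s\le s^\star$, every neighborhood admits a constant $\delta>0$ such that estimating the one-step frontier within $\delta r$ nats is NP-hard, and **no algorithm, whatever its running time, estimates the long-history frontier within $\delta r$ nats per step**.

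The proof derives a dimension-free law for cross-block mixing. This law lets encoders of $n$-step histories simulate entangled strategies of dimension $n$, so the theorem $\mathrm{MIP}^*=\mathrm{RE}$ applies. Both obstructions also hold for least-squares reconstruction with one linear encoder and three decoders. The hardness results are worst-case statements, and $\delta$ is very small.

## 1 INTRODUCTION

### 1.1 SHARED LINEAR ENCODING BEYOND PAIRED FILTERS

The best rank-limited encoder of one Gaussian input solves an eigenvalue problem. Anonymous (2027), called *the source paper* below, asks what happens when one linear map must serve two inputs. It finds the exact frontier for paired filters of equal overlap. It also finds that, at unequal overlap, mixing output blocks can beat every blockwise allocation. For rotated filters it solves one planar example and otherwise gives brackets, many of which it cannot close.

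Our question is: *Does the general frontier have a formula, or at least an algorithm?* Near equal overlap, the answer depends on the side of the pairing-to-spreading transition. The spreading optimizer is isolated and survives perturbation. The pairing optimizers form a whole Grassmannian, and a small perturbation can write an arbitrary nonlocal game onto it. Longer histories then supply the dimension that entangled players would use, although the time steps are independent and the model is classical.

### 1.2 MAIN CONTRIBUTIONS

1. **A sharp computability threshold.** Theorem 1 gives a polynomial-time frontier above $s^\star$. At and below $s^\star$, it gives NP-hardness for one step and uncomputability for long histories, both at constant error per output.
2. **A law for cross-block mixing.** Proposition 2 determines the frontier to second order throughout the pairing phase, for every perturbation and every even rank. Its error per output does not depend on dimension.
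3. **A simulation theorem.** Theorem 2 converts any quadratic optimization over unitary matrices into one pair of filters. The conversion holds for all history lengths at once.

Table 1: Claims, support, and exclusions.

| Claim | Support | Not covered |
|---|---|---|
| Tractable for $s>s^\star$ | Proposition 1 | Large perturbations; ranks other than $r$ |
| NP-hard and uncomputable for $s\le s^\star$ | Theorem 2; Lemma 1 | Exactly paired filters; typical instances |
| Same obstruction for squared error | Corollary 2 | Two sources |

**Scope.** Theorem 1 uses the source paper's model unchanged: two independent white modalities, orthonormal filters, isotropic noise, and a linear encoder. The noise variance is any fixed positive rational.

**Related work.** Three published results are imported and stated as Facts 1–3. Section 4.1 credits the borrowed techniques and identifies the new steps.

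## 2 THEORETICAL FOUNDATION

### 2.1 THE ONE-STEP AND HISTORY FRONTIERS

Write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Put $[S,T]=ST-TS$, $\{S,T\}=ST+TS$, and $v=\sigma^2$.

Let $U_A,U_B\in\mathbb R^{d\times r}$ have orthonormal columns. For independent $X_A,X_B\sim\mathcal N(0,I_d)$ and $\varepsilon\sim\mathcal N(0,vI_r)$, the target is
$$Y=U_A^\top X_A+U_B^\top X_B+\varepsilon .$$
A shared encoder is a matrix $W\in\mathbb R^{d\times p}$ with $W^\top W=I_p$. With $Q=I-WW^\top$, Gaussian conditioning gives its loss:
$$I(X_A,X_B;Y)-I(W^\top X_A,W^\top X_B;Y)=\tfrac12\log\det\frac{S(Q)}v,\qquad S(Q)=vI+U_A^\top QU_A+U_B^\top QU_B. \tag{1}$$

Call $C=U_A^\top U_B$ the *overlap matrix*, and assume $\|C\|<1$ and $p\le2r$. Projecting the range of $W$ onto the span of the filters cannot increase $S(Q)$, so we take $d=2r$. Then $C$ determines the filters up to a rotation of the input space, and every $C$ with $\|C\|<1$ occurs. Let $\Delta_p^\star(C)$ be the minimum of (1).

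Paired filters have diagonal $C$, and equal overlap means $C=sI$. As in the source paper, put
$$c_0=\tfrac12\log(1+2/v),\qquad c_1=\tfrac12\log\bigl(1+(1-s)/v\bigr).$$
That paper shows $\Delta_r^\star(sI)=r\min\{c_0/2,\,c_1\}$ for even $r$. *Pairing* recovers half of the outputs completely and attains the first value. *Spreading* gives one direction to each output and attains the second. We have $c_0<2c_1$ exactly when $s<s^\star$.

A history of $n$ independent steps is another instance of the model, with overlap matrix $C\otimes I_n$. Give its encoder rank $r$ per step and define
$$\Delta^{(n)}(C)=\frac1n\Delta^\star_{rn}(C\otimes I_n),\qquad \Delta^{(\infty)}(C)=\lim_{n\to\infty}\Delta^{(n)}(C)=\inf_n\Delta^{(n)}(C).$$
The limit exists because direct sums of encoders make $n\Delta^{(n)}$ subadditive. Such an encoder is a shared linear patch embedding with patch length $n$.

### 2.2 THE PAIRING-TO-SPREADING TRANSITION AS A COMPUTABILITY THRESHOLD

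For $0<\eta<1-s$, let $\mathcal B(s,\eta)$ be the set of rational square matrices $C$, of all sizes $r$, with $\|C-sI\|\le\eta$.

**Theorem 1 (Computability threshold).** *Fix a rational $v>0$ and a number $s\in[0,1)$.*

*(a) If $s>s^\star$, there is $\eta>0$ with the following properties on $\mathcal B(s,\eta)$. The optimal rank-$r$ subspace is unique, and $\Delta^{(n)}=\Delta^{(1)}$ for all $n$. This value can be computed within $2^{-t}$ in time polynomial in $t$ and the input length.*

*(b) If $s\le s^\star$, then for every $\eta\in(0,1-s)$ there is $\delta>0$ such that, on $\mathcal B(s,\eta)$:*

- *estimating $\Delta^{(1)}(C)$ within $\delta r$ is NP-hard;*
- *no algorithm estimates $\Delta^{(\infty)}(C)$ within $\delta r$.*

Every loss is at most $rc_0$, so part (b) also excludes relative error $\delta/c_0$.

The hard instances are close to the solved ones. Their principal cosines lie within $\eta$ of $s$. When $s>0$, the orthogonal polar factor of $C$ lies within $2\eta/s$ of the identity. They are therefore paired filters with an arbitrarily small output rotation, as in Appendix O of the source paper.

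The proof occupies the next two subsections.

### 2.3 THE TWO LOCAL LAWS

Write $C=sI+E$ and $E=H+\Omega$, with $H$ symmetric and $\Omega$ antisymmetric.

**Proposition 1 (Spreading is stable).** *Let $s^\star<s<1$. There is $\eta=\eta(v,s)>0$ such that the following holds whenever $\|E\|\le\eta$. Start from $\Lambda=I$ and alternate two steps:*

1. *Let $Q$ project onto the eigenvectors of the $r$ smallest eigenvalues of $U_A\Lambda U_A^\top+U_B\Lambda U_B^\top$.*
2. *Set $\Lambda=S(Q)^{-1}$.*

*After $t$ rounds, $Q$ is within $O(2^{-t})$ in operator norm of the unique minimizer of (1) among rank-$r$ projectors. The implied constant depends only on $v$ and $s$.*

*Proof.* Appendix B.

For a projector $\Pi$ on the output space and weights $\alpha,\beta>0$, define
$$\operatorname{cut}(\Pi)=\alpha\|[H,\Pi]\|_F^2+\beta\|[\Omega,\Pi]\|_F^2. \tag{2}$$
This is the weighted squared mass of $H$ and $\Omega$ that connects the range of $\Pi$ to its complement.

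**Proposition 2 (Cross-block mixing law).** *Let $0\le s<s^\star$, and use the positive weights*
$$\alpha=\frac1{1-s^2},\qquad \beta=\frac1{1-s^2(1+v)^2}.$$
*There are $K,\epsilon_0>0$, depending only on $v$ and $s$, such that for all integers $0\le q\le r$ and all $\|E\|\le\epsilon_0$,*
$$\Bigl|\Delta^\star_{2q}(sI+E)-(r-q)c_0+\tfrac14\max_{\operatorname{rank}\Pi=q}\operatorname{cut}(\Pi)\Bigr|\le Kr\|E\|^3 .$$

*Proof.* Appendix A.

At $E=0$, the encoder may recover any $q$-dimensional output subspace. The perturbation favors the subspace whose filters overlap most with those of the abandoned outputs. Because $K$ does not depend on dimension, the law applies uniformly to all history lengths.

### 2.4 WHAT CROSS-BLOCK MIXING CAN SIMULATE

A *moment problem* is a list of triples $(j_e,l_e,w_e)$, $e=1,\dots,M$. Here $j_e$ and $l_e$ are variable labels, and $w_e\in\mathbb Q[i]$ satisfies $|w_e|\le1$. Repeated triples and $j_e=l_e$ are allowed. With $\tau=\frac1n\operatorname{tr}$, its values are
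$$\omega_n=\max_{V_j\in U(n)}\frac1M\sum_{e=1}^M\operatorname{Re}\bigl(w_e\,\tau(V_{j_e}^*V_{l_e})\bigr),\qquad \omega_\infty=\sup_n\omega_n. \tag{3}$$

**Lemma 1 (Moment problems are hard).** *There is an absolute constant $\zeta_0>0$ such that estimating $\omega_1$ within $\zeta_0$ is NP-hard, and no algorithm estimates $\omega_\infty$ within $\zeta_0$.*

*Proof.* Appendix C.

**Lemma 2 (Two bounded matrices suffice).** *Fix positive rationals $\alpha,\beta,\zeta$ and a sign $\pm$. A polynomial-time algorithm maps each moment problem to rational matrices $H=H^\top$ and $\Omega=\pm\Omega^\top$ of even size $r$, and a rational $z_0$. The operator norms of $H$ and $\Omega$ are bounded in terms of $\alpha,\beta,\zeta$ alone. For every $n$, with (2) formed from $H\otimes I_n$ and $\Omega\otimes I_n$,*
$$\Bigl|\frac1{rn}\max_{\operatorname{rank}\Pi=rn/2}\operatorname{cut}(\Pi)-z_0-\frac{\beta}{28}\,\omega_n\Bigr|\le\zeta .$$

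*Proof.* Appendix D.

**Theorem 2 (Simulation at every history length).** *Fix a rational $v>0$, and fix $0\le s\le s^\star$, $0<\eta<1-s$, and a rational $\zeta>0$. There are a rational $\mu>0$ and a polynomial-time algorithm that maps each moment problem to a matrix $C\in\mathcal B(s,\eta)$ and a rational $z$ such that*
$$\Bigl|\frac{\Delta^{(n)}(C)}r-\Bigl(\frac{c_0}2-z-\mu\,\omega_n\Bigr)\Bigr|\le\mu\zeta\qquad\text{for all } n=1,2,\dots,\infty .$$

*Proof.* Choose a rational $s'\in[0,s^\star)$ within $\eta/2$ of $s$, and let $\alpha,\beta$ be its weights in Proposition 2. Apply Lemma 2 with antisymmetric $\Omega$ and accuracy $\beta\zeta/56$. For a rational $\epsilon>0$, set
$$C=s'I+\epsilon(H+\Omega),\qquad z=\epsilon^2z_0/4,\qquad \mu=\beta\epsilon^2/112 .$$
Apply Proposition 2 to $C\otimes I_n$ with $q=rn/2$, and divide by $rn$. The error in the claimed formula is at most $\mu\zeta/2+K'\epsilon^3$. The constant $K'$ depends on neither $n$ nor the moment problem, because $\|H+\Omega\|$ is uniformly bounded.

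One sufficiently small $\epsilon$ therefore makes Proposition 2 applicable, gives $K'\epsilon^3\le\mu\zeta/2$, and places $C$ in $\mathcal B(s,\eta)$, for all inputs. Taking the infimum over $n$ gives the case $n=\infty$. □

*Proof of Theorem 1.* (a) Take $\eta$ from Proposition 1. The proposition also applies to $C\otimes I_n$, whose iterates are those for $C$ tensored with $I_n$. Hence $\Delta^{(n)}=\Delta^{(1)}$.

The loss is $O(r)$-Lipschitz in $Q$ for the operator norm, so $O(t+\log r)$ rounds suffice. Appendix B shows that the iteration is a contraction and that its square roots, inverses, and spectral projections have bounded condition numbers and constant gaps. It can therefore be run with polynomially many bits.

(b) Apply Theorem 2 with $\zeta\le\zeta_0/3$, and put $\delta=\mu\zeta$. An estimate of $\Delta^{(n)}(C)$ within $\delta r$, together with a fixed rational approximation of $c_0$, gives $\omega_n$ within $3\zeta$. Use Lemma 1 at $n=1$ and at $n=\infty$. □

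### 2.5 HISTORY LENGTH, CAPACITY MATCHING, AND SQUARED ERROR

Two untied encoders of rank $q$ each have optimal loss $(r-q)c_0$, whatever $C$ is (Anonymous, 2027, Proposition 6 and Appendix O). On long histories, untied rank $\rho$ per step therefore has loss $(r-\rho)c_0$ per step.

**Corollary 1 (No computable history length or tying rule).** *In the setting of Theorem 1(b):*

1. *No computable function $n(C)$ guarantees $\Delta^{(n(C))}(C)\le\Delta^{(\infty)}(C)+\delta r/2$.*
2. *No algorithm decides, from $C$ and a rational $\rho\in[0,r]$, whether $\Delta^{(\infty)}(C)<(r-\rho)c_0$.*

*Proof.* For finite $n$, a search over a fine net of projectors computes $\Delta^{(n)}(C)$ to any accuracy. A function as in part 1 would thus estimate $\Delta^{(\infty)}$ within $\delta r$. An algorithm as in part 2 would do so by bisection in $\rho$. □

The obstruction is not specific to the log determinant. Let $X_m\sim\mathcal N(0,\Sigma_m\otimes I_n)$ for $m=1,2,3$, where each $\Sigma_m$ has even size $d$. Define
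$$\mathcal R^{(n)}=\frac1n\min_{\operatorname{rank}W=dn/2}\ \sum_{m=1}^3\mathbb E\bigl\|X_m-\mathbb E[X_m\mid W^\top X_m]\bigr\|_2^2 .$$
This is principal component analysis with one encoder and a separate decoder for each source.

**Corollary 2 (Shared least-squares reconstruction).** *For every $\eta\in(0,1)$ there is $\delta>0$ such that, for rational covariances with $\|\Sigma_m-I\|\le\eta$, estimating $\mathcal R^{(1)}$ within $\delta d$ is NP-hard, and no algorithm estimates $\inf_n\mathcal R^{(n)}$ within $\delta d$.*

*Proof.* Use Lemma 2 with symmetric $\Omega$, $\alpha=3$, and $\beta=1$, and let $d$ be the resulting size. Put $\Sigma_m=I+\epsilon T_m$, where
$$(T_1,T_2,T_3)=(-2H,\ H+\Omega,\ H-\Omega).$$
Suppress $\otimes I_n$, and let $\Pi$ project onto the range of $W$. By the Schur complement formula, source $m$ has error
$$\tfrac{dn}2+\epsilon\operatorname{tr}\bigl((I-\Pi)T_m\bigr)-\tfrac{\epsilon^2}2\|[T_m,\Pi]\|_F^2+O(dn\epsilon^3).$$
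The linear terms cancel, and the sum is $3dn/2-\epsilon^2\operatorname{cut}(\Pi)+O(dn\epsilon^3)$. Hence $\mathcal R^{(n)}/d$ is within $\epsilon^2\zeta+O(\epsilon^3)$ of $3/2-\epsilon^2(z_0+\omega_n/28)$, uniformly in $n$ and in the moment problem. Choose $\zeta$ small, then $\epsilon$ small, and apply Lemma 1. □

## 3 A TWO-OUTPUT CHECK OF THE MIXING LAW

The source paper's exact two-output frontier gives an independent check of the coefficient $\alpha$. Take $C=\operatorname{diag}(s-h,s+h)$ and $p=2$. The cut is maximized by the projector onto $(1,1)$, where $\|[H,\Pi]\|_F^2=2h^2$. Proposition 2 therefore predicts a gain over pairing of $h^2/(2(1-s^2))$.

For $0<s<s^\star$ and small $h$, Proposition 8 of the source paper simplifies to the exact gain
$$-\tfrac12\log\Biggl(1-\frac{4h^2}{\bigl(\sqrt{(1-h)^2-s^2}+\sqrt{(1+h)^2-s^2}\bigr)^2}\Biggr).$$
This has the same leading term. At cosines $(.05,.45)$ the two values are $.0213$ and $.0219$ nats. The second is the improvement in that paper's cross-block counterexample.

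## 4 RELATED WORK AND PRECISE POSITIONING

**Solvable Gaussian bottlenecks.** Reduced-rank regression (Izenman, 1975) and the Gaussian information bottleneck (Chechik et al., 2005) have spectral solutions. With several tasks and a mutual-information budget, Stiles & Wornell (2026) obtain a finite-dimensional covariance program with a unique minimizer. Theorem 1(b) excludes any numerically evaluable analogue for the long-history rank frontier. Cai et al. (2026) study the statistical cost of estimating a shared subspace. Our obstruction holds when the population is known exactly.

**Hard subspace problems.** General quadratic optimization is NP-hard over Grassmannians (Lai et al., 2024), and the noncommutative Grothendieck problem is NP-hard to approximate (Briët et al., 2017). Those problems allow an arbitrary quadratic form, whereas (2) involves only two matrices. Multi-criteria PCA is NP-hard when the number of groups grows, but tractable for two groups (Tantipongpipat et al., 2019). Here the number of modalities stays at two.

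**Undecidability in coding.** Network coding (Li, 2023) and representability of matroids by subspace arrangements (Kühne & Yashfe, 2022) are undecidable. Those results concern exact feasibility in growing combinatorial structures. Ours concerns constant-error approximation for a fixed two-input architecture. We know of no earlier uncomputability theorem for Gaussian linear dimension reduction.

### 4.1 CLOSEST PRIOR THEOREMS: WHAT IS BORROWED AND WHAT IS NEW

The model, the threshold $s^\star$, and the first example of useful mixing come from Anonymous (2027). For one symmetric matrix, the maximum in (2) is classical (Bloomfield & Watson, 1975).

The undecidability comes from $\mathrm{MIP}^*=\mathrm{RE}$ (Ji et al., 2020), in the constant-answer form of Dong et al. (2024). Lemma 1 is a quantitative translation of that theorem and of Max-Cut hardness. Unitary moments were studied by Dykema & Juschenko (2011). The auxiliary unitary that forces self-adjointness appears in Musat & Rørdam (2020).

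The closest precedent for Lemma 2 is Gangbo et al. (2022), who relate optimal couplings of matrix tuples to the Connes embedding problem. Packing many matrices into two by a block construction is classical (Kruglyak & Samoilenko, 1980). So is the use of expanders to keep copies of a variable consistent (Papadimitriou & Yannakakis, 1991).

The new steps are the two dimension-free local laws and the gap-preserving embedding into (2). Together they identify $s^\star$ as a computability threshold.

## 5 DISCUSSION, LIMITATIONS, AND CONCLUSION

The dichotomy is local to equal overlap and concerns rank $r$ per step. We do not classify other ranks in the spreading phase or overlap matrices far from a multiple of the identity. The hard instances have nonsymmetric $C$, so we make no hardness claim for exactly paired filters.

**The limitation specific to this theorem.** The constant $\delta$ is independent of dimension, but our proof makes it very small and we do not estimate it. Coarser approximations remain possible, and typical filters may be easy. For every finite $n$, the value $\Delta^{(n)}(C)$ is computable. What fails is any general bound on how large $n$ must be.

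**Conclusion.** Above $s^\star$, the closed-form solution extends to an efficient algorithm for nearby filters. At and below $s^\star$, cross-block mixing can encode the halting problem, so the general long-history frontier has no computable characterization.

## REPRODUCIBILITY STATEMENT

No experiments or computer-assisted steps are used. Apart from standard matrix analysis and Facts 1–3, the proofs of Theorems 1 and 2 are contained in this paper.

## A PROOF OF THE CROSS-BLOCK MIXING LAW

In Appendices A and B, put $\epsilon=\|E\|$ and $s_\pm=1\pm s$. The constants $K,c>0$ and all implied constants depend only on $v$ and $s$, and $\epsilon$ is small in terms of $v$ and $s$.

**Coordinates.** Put $U_\pm=(U_A\pm U_B)/\sqrt2$, so that $S(Q)=vI+\sum_\pm U_\pm^\top QU_\pm$. The Gram matrix of $[U_+\ U_-]$ is
$$G=\begin{pmatrix}s_+I+H&-\Omega\\ \Omega&s_-I-H\end{pmatrix}.$$
We may take $[U_+\ U_-]=G^{1/2}$. This matrix is within $K\epsilon$ in operator norm of its value at $E=0$. Define
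$$F(Q)=\log\det(S(Q)/v),\qquad \mathcal M(\Lambda)=G^{1/2}(\Lambda\oplus\Lambda)G^{1/2}=U_A\Lambda U_A^\top+U_B\Lambda U_B^\top .$$
Thus $F$ is twice the loss, and $\nabla F(Q)=\mathcal M(S(Q)^{-1})$.

**A dual form.** Let $k=r-q$, so that $Q$ has rank $2k$. Put $g_t(\lambda)=t\lambda-1-\log(t\lambda)\ge0$. For $\Lambda\succ0$, the inequality $\log\det(\Lambda S)\le\operatorname{tr}(\Lambda S)-r$ gives
$$F(Q)-2kc_0\le\operatorname{tr}g_v(\Lambda)+\operatorname{tr}\bigl(Q(\mathcal M(\Lambda)-c_0I)\bigr), \tag{4}$$
with equality at $\Lambda=S(Q)^{-1}$. That matrix has spectrum in $[a,b]$, where $a=1/(v+2)$ and $b=1/v$. We consider only such $\Lambda$, and then $\mathcal M(\Lambda)$ has spectrum in $[0,2b]$.

Let $\phi(x)=\min\{x-c_0,0\}$. The last trace in (4) is at least $\operatorname{tr}\phi(\mathcal M(\Lambda))$.

**Where the threshold enters.** Since $g_v(\lambda)+t\lambda=g_{v+t}(\lambda)+\log(1+t/v)$,
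$$g_v(\lambda)+\phi(s_+\lambda)+\phi(s_-\lambda)=\min\bigl\{g_v(\lambda),\ g_{v+1-s}(\lambda)+2c_1-c_0,\ g_{v+2}(\lambda)\bigr\}. \tag{5}$$
The middle entry is strictly positive because $s<s^\star$. So (5) vanishes only at $a$ and $b$, and it grows quadratically at both. Comparing the middle entry with the vanishing one at these two points gives
$$s_+a<c_0<s_-b. \tag{6}$$
In particular $s(1+v)<1$, so $\beta>0$.

Mollify $\phi$ with an even kernel supported in $[-\rho,\rho]$, and cut it off outside a neighborhood of $[0,2b]$. This gives $f\in C_c^\infty(\mathbb R)$. On $[0,2b]$ it satisfies $\phi-\rho\le f\le\phi$, with $f=\phi$ wherever $|x-c_0|\ge\rho$.

By (6), for small fixed $\rho$ the four points $s_\pm a,s_\pm b$ lie more than $2\rho$ from $c_0$. The function
$$\psi(\lambda)=g_v(\lambda)+f(s_+\lambda)+f(s_-\lambda)$$
then agrees with (5) near $a$ and $b$, and it is positive elsewhere on $[a,b]$ if $\rho$ is small enough. Therefore
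$$\psi(\lambda)\ge c\operatorname{dist}(\lambda,\{a,b\})^2\qquad(a\le\lambda\le b). \tag{7}$$

**A uniform expansion.** Put $\Psi(\Lambda)=\operatorname{tr}g_v(\Lambda)+\operatorname{tr}f(\mathcal M(\Lambda))$. Work in an eigenbasis of $\Lambda$, with eigenvalues $\lambda_i$. The matrix $\mathcal M(\Lambda)$ has the same spectrum as
$$(\Lambda\oplus\Lambda)^{1/2}G(\Lambda\oplus\Lambda)^{1/2}=M_0+M_1,\qquad M_0=s_+\Lambda\oplus s_-\Lambda,\quad \|M_1\|\le K\epsilon .$$
Write $m_i$ for the diagonal entries of $M_0$. Let $f'[x,y]=\int_0^1f''(tx+(1-t)y)\,dt$ be the divided difference of $f'$. The second-order formula for trace functions is
$$\operatorname{tr}f(M_0+M_1)=\sum_if(m_i)+\sum_if'(m_i)(M_1)_{ii}+\tfrac12\sum_{i,j}f'[m_i,m_j](M_1)_{ij}^2+O(r\epsilon^3).$$
To bound the remainder, write $f(x)=\int\hat f(t)e^{itx}dt$. Duhamel's formula gives $\|\partial_u^3e^{it(M_0+uM_1)}\|\le|t|^3\|M_1\|^3$ for real $u$, and the trace contributes a factor $2r$.

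It follows that
$$\Psi(\Lambda)=\sum_i\psi(\lambda_i)+\sum_i\chi(\lambda_i)H_{ii}+\sum_{i,j}\bigl(\kappa_H(\lambda_i,\lambda_j)H_{ij}^2+\kappa_\Omega(\lambda_i,\lambda_j)\Omega_{ij}^2\bigr)+O(r\epsilon^3), \tag{8}$$
where
$$\begin{aligned}
\chi(x)&=x\bigl(f'(s_+x)-f'(s_-x)\bigr),\\
\kappa_H(x,y)&=\tfrac{xy}2\bigl(f'[s_+x,s_+y]+f'[s_-x,s_-y]\bigr),\\
\kappa_\Omega(x,y)&=\tfrac{xy}2\bigl(f'[s_+x,s_-y]+f'[s_-x,s_+y]\bigr).
\end{aligned}$$
We have $f'=1$ near $s_\pm a$ and $f'=0$ near $s_\pm b$. Hence $\chi$ vanishes near $a$ and $b$. The two kernels are symmetric and Lipschitz, and they vanish at $(a,a)$ and $(b,b)$. Using $1/a=v+2$ and $1/b=v$,
$$\begin{aligned}
\kappa_H(a,b)&=-\tfrac14\Bigl(\frac1{1+s}+\frac1{1-s}\Bigr)=-\frac\alpha2,\\
\kappa_\Omega(a,b)&=-\tfrac14\Bigl(\frac1{1-s(1+v)}+\frac1{1+s(1+v)}\Bigr)=-\frac\beta2 .
\end{aligned}$$
For a projector $\Pi$, put $\Lambda_\Pi=b\Pi+a(I-\Pi)$. Then (8) becomes
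$$\Psi(\Lambda_\Pi)=-\tfrac12\operatorname{cut}(\Pi)+O(r\epsilon^3). \tag{9}$$

**Upper bound.** Let $\Pi$ have rank $q$. By (6) and Weyl's inequality, $\mathcal M(\Lambda_\Pi)$ has $2k$ eigenvalues below $c_0-\rho$ and all others above $c_0+\rho$. Let $Q$ be the spectral projector of the lower group. The right side of (4) is then $\Psi(\Lambda_\Pi)$. By (9),
$$2\Delta^\star_{2q}-2kc_0\le-\tfrac12\max_{\operatorname{rank}\Pi=q}\operatorname{cut}(\Pi)+Kr\epsilon^3. \tag{10}$$

**Lower bound.** Let $Q$ be optimal and take $\Lambda=S(Q)^{-1}$. Equality in (4) and $f\le\phi$ give $F(Q)-2kc_0\ge\Psi(\Lambda)$.

Round each $\lambda_i$ to the nearer of $a$ and $b$, and let $t_i$ be the distance moved. The rounded matrix is $\Lambda_\Pi$ for a projector $\Pi$ of some rank $q'$. Every row and column of $H$ and $\Omega$ has squared length at most $\epsilon^2$, and $|\chi(\lambda_i)|\le Kt_i^2$. Thus (7) and (8) give
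$$\begin{aligned}
F(Q)-2kc_0&\ge\sum_i\bigl((c-K\epsilon)t_i^2-K\epsilon^2t_i\bigr)-\tfrac12\operatorname{cut}(\Pi)-Kr\epsilon^3\\
&\ge\tfrac c2\sum_it_i^2-\tfrac12\operatorname{cut}(\Pi)-O(r\epsilon^3).
\end{aligned} \tag{11}$$

It remains to correct the rank. Since $0\le\operatorname{cut}\le Kr\epsilon^2$, (10) and (11) imply $\sum_it_i^2=O(r\epsilon^2)$. Hence $\sum_it_i=O(r\epsilon)$. Consequently $\mathcal M(\Lambda)$ is within $O(r\epsilon)$ in nuclear norm of $M_\Pi=s_+\Lambda_\Pi\oplus s_-\Lambda_\Pi$.

The matrix $M_\Pi-c_0I$ has exactly $2(r-q')$ negative eigenvalues, and all its eigenvalues have modulus at least $\rho$. Equality in (4) and Ky Fan's principle give
$$F(Q)-2kc_0\ge\operatorname{tr}g_v(\Lambda_\Pi)+\operatorname{tr}\phi(M_\Pi)+2\rho|q-q'|-O(r\epsilon).$$
The two traces sum to zero by (5). With (10), this yields $|q-q'|=O(r\epsilon)$.

Moving one eigenvector into or out of $\Pi$ changes the cut by at most $2(\alpha+\beta)\epsilon^2$. We can therefore give $\Pi$ rank $q$ at a cost of $O(r\epsilon^3)$ in (11). Together with (10), this proves Proposition 2. □

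## B PROOF THAT SPREADING IS STABLE

Now $\gamma=c_0-2c_1>0$. Put $Q_0=0\oplus I_r$ and $\lambda_0=1/(v+1-s)$. Write $F_0$ for $F$ at $E=0$.

**Global quadratic growth at $E=0$.** Let $Q$ be a rank-$r$ projector with diagonal blocks $Q_+$ and $Q_-$. Then
$$S(Q)=vI+s_+Q_++s_-Q_-,\qquad \|Q-Q_0\|_F^2=2\operatorname{tr}Q_+=2\operatorname{tr}(I-Q_-).$$
For $x,y\in[0,1]$,
$$\log\bigl(1+(s_+x+s_-y)/v\bigr)\ge2c_1(x+y)+2\gamma x .$$
By concavity it suffices to check the corners. Equality holds at $(0,0)$, $(0,1)$, and $(1,1)$. At $(1,0)$ the claim is $(1+s_+/v)(1+s_-/v)\ge1+2/v$.

Apply this inequality to the diagonal entries of $Q_+$ and $Q_-$ in an eigenbasis of $S(Q)$, and sum. The result is
$$F_0(Q)\ge F_0(Q_0)+\gamma\|Q-Q_0\|_F^2. \tag{12}$$

**The iteration contracts.** Let $Q(\Lambda,E)$ be the Riesz projector of $\mathcal M(\Lambda)$ for the circle with center $s_-\lambda_0$ and radius $s\lambda_0$. Put $\Theta(\Lambda,E)=S(Q(\Lambda,E))^{-1}$.

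Extend these maps to complex matrices $\Lambda$ and $E$, defining $G^{1/2}$ by its binomial series in $G-I$. Neumann series show that both maps are holomorphic and bounded by $K$ on
$$\|\Lambda-\lambda_0I\|<\rho,\qquad\|E\|<\rho,$$
for some $\rho=\rho(v,s)>0$.

At $E=0$ we have $\mathcal M(\Lambda)=s_+\Lambda\oplus s_-\Lambda$. Hence $Q(\Lambda,0)=Q_0$ and $\Theta(\Lambda,0)=\lambda_0I$ for every $\Lambda$ in the ball. The Schwarz lemma in $E$ gives
$$\|Q(\Lambda,E)-Q_0\|+\|\Theta(\Lambda,E)-\lambda_0I\|\le K\epsilon .$$
By Cauchy's estimate, both maps are $O(\epsilon)$-Lipschitz in $\Lambda$ on the closed ball of radius $\rho/2$.

For small real $E$, the map $\Theta(\cdot,E)$ is therefore a $\frac12$-contraction of the real symmetric part of that ball. Iterating it from $\lambda_0I$ is the procedure in Proposition 1, since scaling $\Lambda$ does not change the selected eigenvectors. The limiting projector $Q_E$ has rank $r$, satisfies $\|Q_E-Q_0\|\le K\epsilon$, and commutes with $\nabla F(Q_E)$.

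**The fixed point is the global minimizer.** Let $R$ be the orthogonal polar factor of $Q_EQ_0+(I-Q_E)(I-Q_0)$. Then $RQ_0R^\top=Q_E$ and $\|R-I\|\le K\epsilon$. The function $\widetilde F(Q)=F(RQR^\top)$ is the objective for the filters $R^\top U_\pm$, which are within $K\epsilon$ of the unperturbed filters.

Fix a rank-$r$ projector $Q$ and put $T=Q-Q_0$. The gradient of $\widetilde F-F_0$ at $Q_0$ is block diagonal and has norm at most $K\epsilon$. Its inner product with $T$ therefore has modulus at most
$$K\epsilon\bigl(\operatorname{tr}Q_++\operatorname{tr}(I-Q_-)\bigr)=K\epsilon\|T\|_F^2 .$$

Along the segment from $Q_0$ to $Q$, each objective has second derivative
$$-\operatorname{tr}\Bigl[\Bigl(S^{-1}\sum_\pm U_\pm^\top TU_\pm\Bigr)^2\Bigr],$$
evaluated with its own filters. On this segment $S\succeq vI$, and the two versions of $S^{-1}$ differ by $O(\epsilon)$ in operator norm. The two second derivatives thus differ by at most $K\epsilon\|T\|_F^2$.

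Taylor's theorem and (12) now give
$$\widetilde F(Q)-\widetilde F(Q_0)\ge(\gamma-K\epsilon)\|Q-Q_0\|_F^2 .$$
For small $\epsilon$, the projector $Q_E$ is therefore the unique global minimizer of $F$. □

## C PROOF THAT MOMENT PROBLEMS ARE HARD

**Fact 1** (Håstad, 2001). *There is $\kappa>0$ such that it is NP-hard to estimate, within $\kappa$, the largest fraction of a graph's edges that cross a cut.*

**Fact 2** (Ji et al., 2020; constant answer length by Dong et al., 2024). *There are constants $m$ and $\kappa>0$, and an algorithm that converts a Turing machine into a finite two-player one-round game with $m$ answers per player, with the following properties. If the machine halts, projective measurements on finite-dimensional maximally entangled states win with probability arbitrarily close to $1$. Otherwise no finite-dimensional entangled strategy wins with probability above $1-\kappa$.*

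**A common format.** Consider a list of tests $(x,y,\mathcal A)$, where $x\ne y$ are questions and $\mathcal A\subseteq[m]^2$ is the set of accepted answer pairs. The *score* of positive semidefinite matrices $P_a^x\in\mathbb C^{n\times n}$ is the average over tests of
$$\sum_{(a,b)\in\mathcal A}\tau(P_a^xP_b^y).$$
Let $\underline{\mathrm{val}}_n$ be its maximum over projectors with $\sum_aP_a^x=I$. Let $\overline{\mathrm{val}}_n$ be its maximum subject only to $\sum_aP_a^x\preceq I$.

For a graph, take $m=2$ and one test per edge, accepting unequal answers. By independent rounding, both values at $n=1$ equal the maximum cut fraction.

For a game from Fact 2, make the players' question sets disjoint and take one test for each random string of the verifier. After transposing one player's matrices, the score is the winning probability on a maximally entangled state. Completing a family with $\sum_aP_a^x\preceq I$ to a measurement cannot lower the score. Hence $\sup_n\underline{\mathrm{val}}_n=1$ if the machine halts, and $\sup_n\overline{\mathrm{val}}_n\le1-\kappa$ otherwise.

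**Reduction.** Write $\|T\|_\tau^2=\tau(T^*T)$. Introduce unitary variables $V_0,V_{xa},V'_{xa}$, and put
$$B_{xa}=\frac{V_0+V_{xa}}2,\qquad t_x^2=\Bigl\|V_0-\sum_aB_{xa}\Bigr\|_\tau^2+\sum_a\bigl\|5V'_{xa}-3V_0-4iV_{xa}\bigr\|_\tau^2 .$$
For a positive integer $\lambda$, let $\Phi$ be the average over tests of
$$\sum_{(a,b)\in\mathcal A}\operatorname{Re}\tau(B_{xa}^*B_{yb})-\lambda(t_x^2+t_y^2).$$
Each test expands into $(4m+1)^2$ terms $\operatorname{Re}(w\,\tau(V_j^*V_l))$, with coefficients in $\mathbb Q[i]$ bounded in terms of $m$ and $\lambda$. Thus $\max\Phi=K_0\omega_n$ for a moment problem computable in polynomial time from the list, where $K_0$ depends only on $m$ and $\lambda$. We claim that
$$\underline{\mathrm{val}}_n\le K_0\omega_n\le\overline{\mathrm{val}}_n+2m^4/\lambda. \tag{13}$$

For the first inequality, take $V_0=I$, $V_{xa}=2P_a^x-I$, and $V'_{xa}=(3I+4iV_{xa})/5$. These matrices are unitary, every $t_x$ vanishes, and $B_{xa}=P_a^x$.

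For the second, multiply all variables on the left by $V_0^*$, so that $V_0=I$. The matrix $T=3I+4iV_{xa}$ satisfies
$$T^*T-25I=12i(V_{xa}-V_{xa}^*),\qquad \|T^*T-25I\|_\tau\le(7+5)\,\|T-5V'_{xa}\|_\tau\le12t_x .$$
Hence $\|V_{xa}-V_{xa}^*\|_\tau\le t_x$. The Hermitian part $R_{xa}$ of $B_{xa}$ therefore satisfies $0\preceq R_{xa}\preceq I$ and $\|R_{xa}-B_{xa}\|_\tau\le t_x/4$. The sum $R_x=\sum_aR_{xa}$ satisfies $\|R_x-I\|_\tau\le t_x$.

Define $N_x=\max(R_x,1)^{-1/2}$ by functional calculus, and put $P_a^x=N_xR_{xa}N_x$. Then $\sum_aP_a^x\preceq I$. Since $1-u^{-1/2}\le(u-1)/2$ for $u\ge1$, we have $\|I-N_x\|_\tau\le t_x/2$. It follows that $\|P_a^x-B_{xa}\|_\tau\le2t_x$.

All the $P_a^x$ and $B_{xa}$ are contractions. A test's contribution to $\Phi$ therefore exceeds its contribution to the score by at most
$$2m^2(t_x+t_y)-\lambda(t_x^2+t_y^2)\le2m^4/\lambda .$$
This proves (13).

Choose $\lambda\ge8m^4/\kappa$. An estimate of $\omega_1$ within $\kappa/(4K_0)$ then solves the problem in Fact 1. Such an estimate of $\omega_\infty$ decides halting, by Fact 2. Take $\zeta_0$ to be the smaller of the two resulting constants. □

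## D PROOF THAT TWO BOUNDED MATRICES SUFFICE

**Fact 3** (Gross & Eisert, 2008). *There is an absolute constant $\theta<1$ with the following property. For every odd $N$ there are explicit $u_1,\dots,u_8\in U(N)$ such that $\|\frac18\sum_ju_jTu_j^*\|_F\le\theta\|T\|_F$ for every traceless $T$.*

These unitaries are built from shifts, phases, and Fourier transforms, so their entries can be approximated in polynomial time. Fact 3 implies that every $T$ lies within $(1-\theta)^{-1}\max_j\|[u_j,T]\|_F$ of a scalar matrix.

We regard complex-linear maps as real matrices, so adjoints become transposes. We suppress the factor $\otimes I_n$ on fixed matrices. Implied constants depend only on $\alpha$ and $\beta$.

**Step 1: eleven orthogonal matrices enforce an assignment.** Give position $2e-1$ the label $j_e$ and position $2e$ the label $l_e$. Write $j(h)$ for the label of position $h\in[2M]$. Put $N=2M+1$, and identify $\mathbb C^N\otimes\mathbb C^{2M}$ with $\mathbb R^D$, where $D=4NM$.

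Let $\mathcal L$ be the space of operators on $\mathbb R^D\otimes\mathbb R^n$ of the form
$$I_N\otimes\bigoplus_{h=1}^{2M}V_{j(h)},\qquad V_j\in\mathbb C^{n\times n}.$$
Its orthogonal elements are exactly the unitary assignments in (3).

On $\mathbb C^{2M}$, let $\Gamma=\operatorname{diag}(e^{2\pi ih/N})_h$. Let $P$ be a permutation matrix that has each label class as one cycle. Define $R_1,\dots,R_{11}$ to be
$$J=iI,\qquad u_1\otimes I,\ \dots,\ u_8\otimes I,\qquad \bigoplus_{t=0}^{N-1}\Gamma^t,\qquad \bigoplus_{t=0}^{N-1}P^t .$$
They are orthogonal and commute with $\mathcal L$. We claim that every real operator $T$ satisfies
$$\operatorname{dist}_F(T,\mathcal L)\le K\max_j\|[R_j,T]\|_F \tag{14}$$
for an absolute constant $K$. To prove this, project $T$ in four stages.

1. The complex-linear part $(T-JTJ)/2$ lies at distance $\frac12\|[J,T]\|_F$ from $T$.
2. Fact 3, applied blockwise, moves a complex-linear operator to the form $I_N\otimes T'$. The distance is at most a constant times its largest commutator with the $u_j\otimes I$.
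3. For $h\ne h'$ we have $\sum_t|e^{2\pi ith/N}-e^{2\pi ith'/N}|^2=2N$. So $\|[R_{10},I_N\otimes T']\|_F^2$ is twice the squared distance to the block-diagonal part $I_N\otimes\bigoplus_hT_h$.
4. On a label class of size $m$, each cyclic shift occurs at least $\lfloor N/m\rfloor\ge N/(2m)$ times among the powers $P^t$. Within the class, $\sum_{h,h'}\|T_h-T_{h'}\|_F^2=2m\sum_h\|T_h-\bar T\|_F^2$, where $\bar T$ is the class mean. So the commutator of $I_N\otimes\bigoplus_hT_h$ with $R_{11}$ bounds its distance to $\mathcal L$.

Each stage changes every commutator by at most twice the distance moved. This proves (14).

**Step 2: one more pair carries the objective.** Let $B$ be $I_N$ tensored with the matrix that has entry $w_e$ at $(2e-1,2e)$ for each $e$, and zeros elsewhere. Define $B'$ in the same way with every $w_e$ replaced by $1$. Both are contractions.

From now on write $|T|^2=\|T\|_F^2/(Dn)$, using the real Frobenius norm. For an orthogonal $V\in\mathcal L$,
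$$|BV-VB'|^2=\frac1{2M}\sum_e\|w_eV_{l_e}-V_{j_e}\|_\tau^2 .$$
Put $\bar w=\frac1{2M}\sum_e(1+|w_e|^2)$. Expanding the squares gives
$$\min_{V\in\mathcal L\ \mathrm{orthogonal}}|BV-VB'|^2=\bar w-\omega_n\le2. \tag{15}$$

**Step 3: packing into $H$ and $\Omega$.** Let $L$ be a large integer. On the vertices $0,\dots,13$, attach a pair of matrices to each of the following edges.

| Edge $(j,l)$ | Pair $(F_{jl},F'_{jl})$ |
|---|---|
| $(0,l)$ for $1\le l\le13$ | $(LI,\ LI)$ |
| $(j,j+1)$ for $1\le j\le11$ | $(LR_j,\ LR_j)$ |
| $(12,13)$ | $(B,\ B')$ |

Let $\Omega_1$ be the $14\times14$ block matrix with $F_{jl}$ in position $(j,l)$, with $\pm F_{jl}^\top$ in position $(l,j)$, and with zeros elsewhere. Build $\Omega_2$ from the $F'_{jl}$ in the same way. Define
$$\Omega=\Omega_1\oplus(-\Omega_2),\qquad H=L^2\bigl(H_1\oplus(-H_1)\bigr),\qquad H_1=\operatorname{diag}(1,\dots,14)\otimes I_D .$$
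Then $r=28D$, $\|H\|=14L^2$, and $\|\Omega\|=O(L)$.

Projectors of rank $rn/2$ correspond to traceless symmetric orthogonal matrices $Z=2\Pi-I$. For every matrix $T$ of the same size, the parallelogram law gives $\|[T,\Pi]\|_F^2=\|T\|_F^2-\frac14\|\{T,Z\}\|_F^2$. Hence
$$\frac{\operatorname{cut}(\Pi)}{Dn}=\alpha|H|^2+\beta|\Omega|^2-\tfrac14\mathcal E(Z),\qquad \mathcal E(Z)=\alpha|\{H,Z\}|^2+\beta|\{\Omega,Z\}|^2. \tag{16}$$
The first two terms do not depend on $n$. We show that
$$\min_Z\mathcal E(Z)=4\beta(\bar w-\omega_n)+O(1/L). \tag{17}$$

For a block-diagonal $T=\bigoplus_{j=0}^{13}T_j$, put
$$Z[T]=\begin{pmatrix}0&T\\T^\top&0\end{pmatrix}.$$
Write $Z_V$ when every $T_j$ equals $V$. The matrices $Z[T]$ are exactly the symmetric matrices that anticommute with $H$.

The upper right block of $\{\Omega,Z[T]\}$ is $\Omega_1T-T\Omega_2$. The lower left block is its transpose up to sign, and the diagonal blocks vanish. Within $\Omega_1T-T\Omega_2$, edge $(j,l)$ contributes the two blocks
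$$F_{jl}T_l-T_jF'_{jl}\qquad\text{and}\qquad\pm\bigl(F_{jl}^\top T_j-T_lF_{jl}'^{\top}\bigr). \tag{18}$$
Distinct edges occupy distinct positions.

**Step 4: the upper bound in (17).** Let $V\in\mathcal L$ be orthogonal. Then $Z_V$ is admissible, and only the last edge contributes to $\mathcal E(Z_V)$. Its two blocks in (18) have equal norms, because $V$ is orthogonal. Therefore $\mathcal E(Z_V)=4\beta|BV-VB'|^2$. By (15),
$$\min_Z\mathcal E(Z)\le4\beta(\bar w-\omega_n)\le8\beta .$$

**Step 5: the lower bound in (17).** Let $Z$ be a minimizer, so $\mathcal E(Z)\le8\beta$. A sum of two eigenvalues of $H$ is either zero or at least $L^2$ in modulus. The orthogonal projection $Z[T]$ of $Z$ onto the matrices that anticommute with $H$ therefore satisfies $|Z-Z[T]|=O(L^{-2})$. Since $\|\Omega\|=O(L)$,
$$|\{\Omega,Z[T]\}|\le|\{\Omega,Z\}|+O(1/L)=O(1). \tag{19}$$

By (18), the edges at vertex $0$ give $|T_l-T_0|=O(1/L)$ for every $l$. The next eleven edges then give $|[R_j,T_0]|=O(1/L)$ for every $j$. By (14), there is $V'\in\mathcal L$ with $|Z-Z_{V'}|=O(1/L)$.

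Replace each complex block of $V'$ by a unitary polar factor, making the same choice for equal labels. This gives an orthogonal $V\in\mathcal L$. The matrix $Z_V$ is a polar factor of $Z_{V'}$, so it is a nearest orthogonal matrix to $Z_{V'}$ in Frobenius norm. Since $Z$ is orthogonal,
$$|Z_V-Z_{V'}|\le|Z-Z_{V'}|=O(1/L).$$
Hence $|Z[T]-Z_V|=O(1/L)$.

Let $\Omega^\circ$ be the part of $\Omega$ that comes from the last edge, so $\|\Omega^\circ\|\le1$. Because distinct edges occupy distinct positions,
$$|\{\Omega,Z[T]\}|\ge|\{\Omega^\circ,Z[T]\}|\ge|\{\Omega^\circ,Z_V\}|-O(1/L)\ge2\sqrt{\bar w-\omega_n}-O(1/L).$$
Together with (19), this proves (17).

**Step 6: rational data.** Divide (16) by $28$ and use (17):
$$\frac1{rn}\max_{\operatorname{rank}\Pi=rn/2}\operatorname{cut}(\Pi)=\frac{\alpha|H|^2+\beta|\Omega|^2-\beta\bar w}{28}+\frac\beta{28}\,\omega_n+O(1/L).$$
Let $z_0$ be a rational number within $1/L$ of the first term on the right. Replace $\Omega$ by a rational matrix of the same symmetry type within $L^{-2}$ in operator norm. This changes the left side by $O(1/L)$, uniformly in $n$.

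Finally choose $L$, depending only on $\alpha,\beta,\zeta$, so that the total error is at most $\zeta$. The size is $r=112M(2M+1)$, and the construction takes polynomial time. □
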